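\documentclass[preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{{\rm Tr}\,}
\begin{document}

\title{Joint Eigenvalue Law and Saturation of Level Repulsion
for Banded Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the joint eigenvalue density of the $N\times N$ banded matrix
obtained from the Gaussian orthogonal ($\beta=1$) or unitary ($\beta=2$)
ensemble by deleting the elements with $|i-j|>b$, for all $N>b\ge1$. It is
exactly a mixture of Wigner-Dyson gases with explicit rational weights. For
$\beta=2$, every correlation function is therefore an average of
determinants, also when the elements outside the band have a common variance
smaller than that inside. We further show that level repulsion saturates. At
fixed $N$ and $b$, the probability that the banded matrix has $p$ disjoint
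pairs of levels, each with gap at most $\epsilon$, is
$\epsilon^{\,p+\beta\min(p,\,b(b+1)/2)}$ up to constants and a power of
$\ln(1/\epsilon)$. For well separated pairs in a bounded interval, we find
with the same accuracy how a variance outside the band restores the missing
repulsion.
\end{abstract}
\maketitle

Full Gaussian random matrices owe much of their success as models of complex
spectra to one formula: their levels are distributed like the charges of a
logarithmic gas in a harmonic well, the Wigner-Dyson gas \cite{mehta}. Systems
in which each state is coupled only to its neighbours, such as disordered
wires, call instead for random banded matrices (RBM). These have no rotational
invariance, and their eigenvectors cannot be integrated out in the usual way.

Much has nevertheless been proved about the local statistics of large RBM,
including Wigner-Dyson statistics for wide bands \cite{yy}, Poisson statistics
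for narrow ones \cite{bh,fz} and the crossover between them \cite{gr}. Less is
known about the joint law at finite size. Estimates of Wegner and Minami type
bound the probability of several close levels, but do not detect repulsion
\cite{psss}. Early studies found logarithmic corrections to the repulsion of a
single pair in the tridiagonal case \cite{ms,grc}. Exact joint densities are
known for the tridiagonal models of Dumitriu and Edelman \cite{de} and, at
special parameter values, for the block models of Rider and Valk\'o \cite{rv},
whose work is the closest to ours. In those models the outermost diagonal
consists of $\chi$ variables whose parameters decrease linearly along the
matrix. The ordinary RBM, with equal variances along the band, is not among
them.

Shukla \cite{shukla} proposed a different route. When relative variances $y$
are changed along the vector field $\sum y(1-y)\partial_y$, the joint density
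obeys Dyson's Fokker-Planck equation \cite{dyson} in a variable $Y$. On this
basis RBM were identified with stages of the transition from Poisson to
Wigner-Dyson statistics. The flow, however, has many starting points. Any
ensemble in which each variance is either full or zero lies at $Y=0$, and this
includes the sharply banded ensemble as well as the diagonal one. The equation
leaves these initial data undetermined. What is the initial condition supplied
by a band, and how much of the Wigner-Dyson gas does it already contain?

We answer this for a sharp, non-periodic Gaussian band. Its levels form a
Wigner-Dyson gas in an explicit random external field (Theorem 1). After the
average over the field, the repulsion that remains suffices for exactly
$b(b+1)/2$ close pairs (Theorem 2). We know of no earlier form of either
statement for general $b$.

The setting is the following. Let $\F=\mathbb R$ for $\beta=1$ and
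$\F=\mathbb C$ for $\beta=2$. A standard Gaussian element of $\F$ has density
$\pi^{-\beta/2}e^{-|z|^2}$. Let $G$ be an $N\times N$ self-adjoint matrix over
$\F$ with density proportional to $e^{-\Tr G^2/2}$, so that its off-diagonal
elements are standard. Fix $1\le b<N$ and put
\[
B=b(b+1)/2 .
\]
For $0\le\sigma\le1$, let $H_\sigma$ be distributed as $G$ with the elements
$|i-j|>b$ multiplied by $\sigma$. This is Case II of \cite{shukla}, with
$y=\sigma^{-2}$ everywhere outside the band. We write $P_\sigma(\mu)$ for the
symmetric joint density of the levels $\mu_1,\dots,\mu_N$. Thus $P_0$ belongs
to the banded matrix, while
\[
P_1(\mu)\propto|\Delta(\mu)|^\beta e^{-\sum_a\mu_a^2/2},\qquad
\Delta(\mu)=\prod_{i<j}(\mu_j-\mu_i).
\]
Comparison of variances gives, with $H_0$ and $G$ independent,
\begin{equation}
H_\sigma\overset{d}{=}\sqrt{1-\sigma^2}\,H_0+\sigma G. \label{flow}
\end{equation}
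Hence $P_\sigma$ is Dyson's evolution of $P_0$ over the time
$Y=-\frac12\ln(1-\sigma^2)$, and the first task is to find $P_0$.

As in \cite{rv}, we reduce $G$ to banded form and then bias its law. Take
standard Gaussian vectors $v_1,\dots,v_b\in\F^N$, independent of one another
and of $G$, and set $v_{l+b}=Gv_l$. Let $r_l$ be the distance of $v_l$ from
the span of its predecessors. The Gram determinant of $v_1,\dots,v_n$ is then
$\tau_n=r_1^2\cdots r_n^2$. Let $J$ be the matrix of $G$ in the Gram-Schmidt
basis of $v_1,\dots,v_N$.

The law of $J$ is known \cite{trotter,bv}, and we recall the argument.
Condition on $v_1,\dots,v_b$ and rotate them so that their orthonormalization
gives the first $b$ coordinate vectors. This preserves the law of $G$. For
$l=1,\dots,N-b$ in turn, rotate the coordinates $l+b,\dots,N$ so that the
corresponding part of column $l$ becomes $(t_l,0,\dots,0)$ with $t_l>0$. This
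rotation depends only on column $l$, leaves the earlier columns alone, and
preserves the law of the block with indices above $l$. In the final basis the
last nonzero component of $v_l$ is the $l$th, and it is positive. The final
matrix is therefore $J$, and
\begin{equation}
r_{l+b}=t_l\,r_l. \label{rt}
\end{equation}
So $J$ is banded, its elements on and above the diagonal are independent of
one another and of $r_1,\dots,r_b$, and those with $|i-j|<b$ are distributed
as in $G$. If $\gamma_n$ denotes the law with density
$x^{\beta n/2-1}e^{-x}/\Gamma(\beta n/2)$, we have, independently,
\[
r_i^2\sim\gamma_{N-i+1}\quad(i\le b),\qquad
t_l^2\sim\gamma_{N-b-l+1}\quad(l\le N-b).
\]

The outermost diagonal of $H_0$ can also be made positive, by a diagonal
unitary conjugation which preserves the law of the other elements. Its squared
elements then have the law $\gamma_1$. We thus need a bias that turns the law
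of each $t_l^2$ into $\gamma_1$. It is provided by $b$ consecutive Gram
determinants:
\begin{equation}
W=\prod_{n=N-b}^{N-1}\tau_n^{-\beta/2}
=\prod_{l=1}^{N}r_l^{-\beta\min(b,N-l)}
=\prod_{i=1}^{b}r_i^{-\beta(N-i)}\prod_{l=1}^{N-b}t_l^{-\beta(N-b-l)}.
\label{W}
\end{equation}
The last step uses eq.~(\ref{rt}) and
$\sum_{k\ge0}\min\bigl(b,(N-l-kb)_+\bigr)=N-l$. Multiplication by
$x^{-\beta(n-1)/2}$ turns $\gamma_n$ into
$[\Gamma(\beta/2)/\Gamma(\beta n/2)]\,\gamma_1$, and each $n=1,\dots,N$ occurs
once in eq.~(\ref{W}). For every nonnegative function $f$ of the spectrum we
therefore get
\begin{equation}
\E f(H_0)=\kappa\,\E[f(G)\,W],\qquad
\kappa=\prod_{n=1}^N\frac{\Gamma(\beta n/2)}{\Gamma(\beta/2)}. \label{bias}
\end{equation}

The power $-\beta/2$ in eq.~(\ref{W}) is the one produced by a Gaussian
integral, and this allows the eigenvectors to be removed. For $j=1,\dots,b$
put $n_j=N-b-1+j$. Introduce variables $c_{lj}\in\F$, $1\le l\le n_j$, with
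the measure $dC=\prod_{l,j}\pi^{-\beta/2}dc_{lj}$. There are $Nb-B$ of them,
and
\[
W=\int dC\,\exp\Bigl(-\sum_{j=1}^b\Bigl|\sum_{l\le n_j}c_{lj}v_l\Bigr|^2\Bigr).
\]
Collect them into a $b\times b$ matrix polynomial and define a weight by
\begin{equation}
C_{ij}(x)=\sum_{k\ge0:\ i+kb\le n_j}c_{i+kb,\,j}\,x^k,\qquad
w_C(x)=\det\bigl(1+C(x)C(x)^\dagger\bigr)^{-\beta/2}. \label{C}
\end{equation}
In the eigenbasis of $G$, let $V_a$ be the row formed by the $a$th components
of $v_1,\dots,v_b$. Given $G$, these rows are independent and standard
Gaussian. The $a$th component of $\sum_lc_{lj}v_l$ is the $j$th entry of
$V_aC(\mu_a)$, so the exponent above equals $-\sum_a|V_aC(\mu_a)|^2$. Now
$\E\,e^{-|V_aC(\mu_a)|^2}=w_C(\mu_a)$, and all integrands are positive.
Tonelli's theorem and eq.~(\ref{bias}) give our first result.

\medskip\noindent
{\bf Theorem 1.} {\it For $\beta=1,2$ and all $N>b\ge1$, the levels of $H_0$
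have the joint density}
\begin{equation}
P_0(\mu)=\kappa\,P_1(\mu)\int dC\,\prod_{a=1}^N
\det\bigl(1+C(\mu_a)C(\mu_a)^\dagger\bigr)^{-\beta/2}. \label{main}
\end{equation}

As a check, for $N=2$, $b=1$ the polynomial is a constant, the integral is
$\Gamma(\beta/2)/\Gamma(\beta)=1/\kappa$, and $P_0=P_1$. In general,
integration of eq.~(\ref{main}) over $\mu$ shows that
\[
\nu(dC)=\kappa\Bigl[\int P_1(\mu)\prod_aw_C(\mu_a)\,d\mu\Bigr]dC
\]
is a probability measure. The spectrum of $H_0$ is obtained by drawing $C$
from $\nu$ and then drawing a Wigner-Dyson gas with the weight
$e^{-x^2/2}w_C(x)$. There are as many variables $c_{lj}$ as independent
off-diagonal elements of $H_0$. The gain is that, at fixed $C$, the band acts
on the levels only through a one-body potential.

For $\beta=2$ this gives the $n$-level correlation functions $R_n$ along the
whole flow, by the method of \cite{ckw}. Let $0<\sigma<1$ and
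$\alpha=\sqrt{1-\sigma^2}$, and let $g$ be the centred normal density of
variance $\sigma^2$. With $p_k$ the orthonormal polynomials of
$e^{-x^2/2}w_C(x)$, put
\[
\tilde p_k(\mu)=\int g(u)\,p_k\Bigl(\frac{\mu+iu}{\alpha}\Bigr)du,\qquad
\phi_k(\mu)=\int g(\mu-\alpha x)\,p_k(x)\,e^{-x^2/2}w_C(x)\,dx.
\]
If $H_0$ has the spectrum $x$, the levels of the matrix (\ref{flow}) have the
density $\Delta(\mu)\det[g(\mu_i-\alpha x_j)]/\bigl(N!\,\Delta(\alpha x)\bigr)$
\cite{joh}. By Andr\'eief's identity, its average over the gas at fixed $C$ is
proportional to $\det[\tilde p_k(\mu_a)]\det[\phi_k(\mu_a)]$, with
$0\le k<N$. Since $\int\tilde p_k(\mu)g(\mu-\alpha x)\,d\mu=p_k(x)$, the two
families are biorthogonal. A density of this form is determinantal with kernel
$\sum_k\tilde p_k\phi_k$ \cite{bor}, so that
\begin{equation}
R_n(\mu_1,\dots,\mu_n)=\int\nu(dC)\,
\det\Bigl[\sum_{k=0}^{N-1}\tilde p_k(\mu_i)\,\phi_k(\mu_j)\Bigr]_{i,j=1}^n .
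\label{corr}
\end{equation}
The same formula holds at $\sigma=0$, with $g$ a delta function.

We next ask how much level repulsion survives the average over $C$. Put
$\ell(s)=\ln(2+1/s)$ and $K=N(b+B)$. The signs $\lesssim$, $\gtrsim$ and
$\asymp$ hide positive constants that depend only on $N$, $b$ and the fixed
parameters $E$, $\delta$, $M$ below. In particular they do not depend on
$\sigma$ or on the gaps. We use the version (\ref{main}) of $P_0$, and the
continuous version of $P_\sigma$ for $\sigma>0$.

\medskip\noindent
{\bf Theorem 2.} {\it Let $\beta=1,2$, $N>b\ge1$, $1\le p\le N/2$ and
$m=\min(p,B)$. In (a) and (b), let $0\le\sigma\le1$, let the levels be distinct
and lie in $[-E,E]$, and choose $p$ disjoint pairs of them, with gaps
$s_1\le\dots\le s_p$.

(a) One has $P_\sigma(\mu)\lesssim(s_1\cdots s_m)^\beta\,\ell(s_1)^K$.

(b) Suppose that the pairs are isolated: any two levels which do not form one
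of the pairs are at least $\delta>0$ apart. Then
\begin{equation}
Q\lesssim P_\sigma(\mu)\lesssim Q\,\ell(s_1+\sigma)^K,\qquad
Q=\prod_{k=1}^{m}s_k^\beta\prod_{k=m+1}^{p}
\Bigl(\frac{s_k}{s_k+\sigma}\Bigr)^\beta. \label{sat}
\end{equation}

(c) For $0<\epsilon\le1$, the probability $\Pi_p(\epsilon)$ that $H_0$ has $p$
disjoint pairs of levels with all gaps at most $\epsilon$ satisfies}
\[
\epsilon^{\,p+\beta m}\lesssim\Pi_p(\epsilon)
\lesssim\epsilon^{\,p+\beta m}\,\ell(\epsilon)^K .
\]

In a full Gaussian matrix every isolated pair contributes a factor
$s_k^\beta$. In the banded matrix only the $B$ closest pairs do so, up to
logarithms. The number $B$ has a simple meaning. It counts the elements that
cross a cut in the middle of a long band, and when these are small the two
halves have almost independent spectra. The main work is to show that nothing
cheaper than such a cut removes the repulsion. We divide the proof into three
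cases.

\medskip\noindent
{\it Case I. When $\sigma=0$ and the pairs are isolated: the lower bound.}

Because $\det(1+CC^\dagger)=\det(1+C^\dagger C)$, we can write $w_C(x)$ either
as $\E\,e^{-|vC(x)|^2}$ with a standard Gaussian row $v$, or as
$\E\,e^{-|C(x)u|^2}$ with a standard Gaussian column $u$. In
eq.~(\ref{main}), use the second form for the upper member of each pair and
the first form for all other levels. For a lower bound, restrict all these
vectors to have length between $1$ and $2$.

A pair $x<x'$ with gap $s$ contributes $|vC(x)|^2+|C(x')u|^2$ to the quadratic
form in the exponent. Resolve $C(x')u$ into its component along $v^\dagger$
and $b-1$ orthogonal components, and note that
\[
vC(x')u=vC(x)u+s\;v\,\frac{C(x')-C(x)}{x'-x}\,u,\qquad
|vC(x)u|\le2|vC(x)| .
\]
Up to a constant, the contribution is thus at most a sum of $2b$ squared
moduli of bounded linear forms in $c=(c_{lj})$, one of which carries a factor
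$s$. An unpaired level contributes $b$ bounded forms. The whole quadratic form
is therefore at most $|{\cal L}c|^2$, where ${\cal L}$ is an $Nb\times(Nb-B)$
matrix with bounded rows, $p$ of which have lengths $O(s_1),\dots,O(s_p)$.

Each maximal minor of ${\cal L}$ omits only $B$ rows. The Cauchy-Binet formula
and Hadamard's inequality give
$\det{\cal L}^\dagger{\cal L}\lesssim\prod_{k>m}s_k^2$. The Gaussian integral
over $c$ is then $\gtrsim\prod_{k>m}s_k^{-\beta}$. Since
$P_1(\mu)\asymp\prod_{k\le p}s_k^\beta$, we obtain
\begin{equation}
P_0(\mu)\gtrsim(s_1\cdots s_m)^\beta. \label{low}
\end{equation}

\medskip\noindent
{\it Case II. When the pairs are arbitrary: the upper bound (a).}

We use the following estimate, whose proof is given at the end.

\medskip\noindent
{\bf Lemma.} {\it Let $1\le m\le B$ and $M\ge1$. Let $a_k<c_k$, $k\le m$, be
$2m$ distinct indices in $\{1,\dots,N\}$, and let $D_{kn}$ be real numbers
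with $|D_{kn}|\ge1/M$. Let $\xi_1,\dots,\xi_N$ be independent and uniform in
the ball of radius $M$ in $\F^b$, and let $e_k(n)$ be measurable $\F$-valued
functions of $\xi_1,\dots,\xi_{n-1}$. Put $x_k(n)=0$ for $n<a_k$,
$x_k(a_k)=1$, and $x_k(n)=D_{kn}f_k(n)$ for $a_k<n<c_k$, where
\[
f_k(n)=e_k(n)+\sum_{j=1}^b\xi_{nj}\,x_k(n-j).
\]
If $0<\epsilon_k\le M$, the probability that $|x_k(n)|\le M$ and
$|f_k(c_k)|\le\epsilon_k$ for all $k$ and all $n<c_k$ is
$\lesssim(\epsilon_1\cdots\epsilon_m)^\beta\,\ell(\min_k\epsilon_k)^K$.}

\medskip
Write $|H|_{\rm out}^2=\sum_{i-j>b}|H_{ij}|^2$, and let
$d=\beta(N-b)(N-b-1)/2$ be the number of real parameters outside the band.
With $\Lambda={\rm diag}(\mu)$ and $U$ a Haar orthogonal or unitary matrix,
define
\[
\Omega(\mu,r)={\rm Prob}\bigl(|U^\dagger\Lambda U|_{\rm out}\le r\bigr).
\]
For $\sigma>0$, Weyl's integration formula gives
$P_\sigma=P_1\,\sigma^{-d}\,
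\E\exp[-(\sigma^{-2}-1)|U^\dagger\Lambda U|_{\rm out}^2]$.
For bounded levels this means
\begin{equation}
P_\sigma(\mu)\asymp|\Delta(\mu)|^\beta\,\sigma^{-d}
\int_0^\infty\Omega(\mu,\sigma u)\,u\,e^{-u^2}du. \label{weyl}
\end{equation}

To estimate $\Omega$ we use triangular coordinates of the kind introduced for
isospectral manifolds in \cite{lst,mt}. By Gaussian elimination with partial
pivoting, some row permutation of $U$ equals $LR$, where $R$ is upper
triangular and $L$ is lower triangular with unit diagonal and $|L_{ij}|\le1$.
A row permutation preserves the Haar measure and amounts to reordering the
levels. At the cost of a sum over the $N!$ orderings, we may therefore assume
$U=LR$. The matrices $L^{\pm1}$ and $R^{\pm1}$ are then bounded. The elements
of $L$ are coordinates on an open cell of the flag manifold. In them the
invariant measure has a continuous density, which is bounded for
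$|L_{ij}|\le1$.

With $H=U^\dagger\Lambda U$, consider
\[
T=L^{-1}\Lambda L=RHR^{-1}.
\]
This matrix is bounded and lower triangular, with diagonal $\mu$. As $R$ is
upper triangular, $T_{ij}$ involves only the $H_{i'j'}$ with $i'\ge i$ and
$j'\le j$. Hence $|H|_{\rm out}\le r$ implies $|T_{ij}|\lesssim r$ for
$i-j>b$. From $LT=\Lambda L$ we see that, for $i>j$, $T_{ij}$ equals
$(\mu_i-\mu_j)L_{ij}$ plus a polynomial in elements of $L$ closer to the
diagonal. So $L\mapsto T$ is injective, with Jacobian $|\Delta(\mu)|^\beta$.

Suppose the $k$th pair, $k\le m$, occupies the positions $a_k<c_k$, and let
$x_k$ be column $a_k$ of $L^{-1}$. It is bounded, vanishes above position
$a_k$, equals $1$ there, and satisfies $Tx_k=\mu_{a_k}x_k$. In components,
\[
(\mu_{a_k}-\mu_n)\,x_k(n)=\sum_{l<n}T_{nl}\,x_k(l).
\]
Fix the elements of $T$ outside the band. This is then the recursion of the
Lemma, with
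\[
\xi_{nj}=T_{n,n-j},\qquad D_{kn}=\frac1{\mu_{a_k}-\mu_n},\qquad
e_k(n)=\sum_{l<n-b}T_{nl}\,x_k(l),
\]
where the $\xi_{nj}$ with $j\ge n$ are dummy variables. We have
$|D_{kn}|\ge1/(2E)$, and the equation at $n=c_k$ gives
$|f_k(c_k)|\lesssim s_k$. The Lemma, with $M$ large, bounds the volume
available to the elements inside the band. Those outside it contribute
$O(r^d)$. Thus, for all $r>0$,
\begin{equation}
|\Delta(\mu)|^\beta\,\Omega(\mu,r)\lesssim
r^d\,(s_1\cdots s_m)^\beta\,\ell(s_1)^K. \label{omega}
\end{equation}

Together with eq.~(\ref{weyl}) this proves (a) for $\sigma>0$. Since
$H_\sigma\to H_0$ in law, the bound passes to the averages of $P_0$ over small
balls around $\mu$. By Fatou's lemma the function (\ref{main}) is lower
semicontinuous at distinct levels, so the bound holds at $\mu$ itself. This
completes (a) and, with eq.~(\ref{low}), also (b) for $\sigma=0$.

For (c), note that $P_0(\mu)e^{|\mu|^2/2}$ is homogeneous in $\mu$, being a
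multiple of the image of Lebesgue measure on the banded matrices. Applying (a)
to $\mu/|\mu|$ when $|\mu|>1$ gives
$P_0(\mu)\lesssim e^{-|\mu|^2/4}(s_1\cdots s_m)^\beta\ell(s_1)^K$ almost
everywhere on $\mathbb R^N$. Integration over $s_1,\dots,s_p\le\epsilon$ and
summation over the choices of pairs give the upper bound. The lower bound
follows on integrating eq.~(\ref{low}) over bounded configurations with
isolated pairs and gaps in $[\epsilon/2,\epsilon]$.

\medskip\noindent
{\it Case III. When $\sigma>0$ and the pairs are isolated: the crossover.}

Put $\eta=\sigma\min\bigl(\delta/6,\,1/(1+5\sqrt N)\bigr)$. Let ${\cal B}$ be
the box of configurations obtained from $\mu$ by raising the upper member of
each pair by an amount in $[2\eta,3\eta]$, and every other level by an amount
in $[0,\eta]$. In ${\cal B}$ the gaps are $\asymp s_k+\sigma$, and the pairs
remain isolated with $\delta/2$ in place of $\delta$. Note also that moving
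each level by at most $h$ changes $|U^\dagger\Lambda U|_{\rm out}$ by at most
$\sqrt N\,h$.

For $\mu'\in{\cal B}$, eq.~(\ref{omega}) now gives
\[
\Omega(\mu,\sigma u)\le\Omega\bigl(\mu',\sigma(1+u)\bigr)\lesssim
\sigma^d(1+u)^d\,\ell(s_1+\sigma)^K\prod_{k>m}(s_k+\sigma)^{-\beta}.
\]
Inserted in eq.~(\ref{weyl}), this is the upper bound in (\ref{sat}).

For the lower bound, take all banded matrices with spectrum in ${\cal B}$, and
add to them all self-adjoint matrices supported outside the band with
$|\cdot|_{\rm out}\le\eta$. By eq.~(\ref{low}), the resulting set has Lebesgue
measure $\gtrsim\sigma^{N+d}\prod_{k\le m}(s_k+\sigma)^\beta$. Its members
have $|H|_{\rm out}\le\eta$, and their levels lie within $5\eta$ of those of
$\mu$. By Weyl's formula and the choice of $\eta$, its measure is therefore
$\lesssim\sigma^N\,\Omega(\mu,\sigma)\prod_{k\le p}(s_k+\sigma)^\beta$. Hence
\[
\Omega(\mu,\sigma)\gtrsim\sigma^d\prod_{k>m}(s_k+\sigma)^{-\beta},
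\]
and eq.~(\ref{weyl}) gives the lower bound in (\ref{sat}).

\medskip
It remains to prove the Lemma. We reveal $\xi_1,\xi_2,\dots$ one at a time and
follow a function whose conditional mean grows by at most logarithmic factors
at each step, and gains a factor $\epsilon_k^\beta$ at step $c_k$. Write
$\ell=\ell(\min_k\epsilon_k)$.

To each $k$ we attach a row $X_k(n)\in\F^b$ for $0\le n<c_k$. For $n\ge a_k$
it is $(x_k(n),\dots,x_k(n-b+1))$. For $n<a_k$ we use an auxiliary row. Since
$m\le B$, the indices $k$ can be given distinct labels $(q,i)$ with
$1\le i\le q\le b$. Let $X_k(0)$ be the $i$th coordinate row. For $0<n<a_k$,
let $X_k(n)$ consist of the number $X_k(n-1)\xi_n$ followed by the first $b-1$
entries of $X_k(n-1)$, and set $D_{kn}=1$, $e_k(n)=0$ for these $n$. Let
${\cal E}_n$ be the event that the conditions of the Lemma hold up to time
$n$. On ${\cal E}_n$ all rows $X_k(n)$ are bounded.

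For a positive $b\times b$ matrix $A$ with leading $q\times q$ blocks $A_q$,
put
\[
\omega(A)=\prod_{q=1}^b(\det A_q)^{-\beta/2}.
\]
Let $\Theta\ge1$ be the least power of $2$ with $\Theta\ge1/\min_k\epsilon_k$.
Call $1,2,4,\dots,\Theta$ the admissible weights; there are $O(\ell)$ of them.
Maximizing over admissible weights, define
\begin{equation}
\Phi_n=\max_\theta\ \Bigl(\prod_{k:\,c_k>n}\theta_k^\beta\Bigr)\,
\omega\Bigl(1+\sum_{k:\,c_k>n}\theta_k^2\,X_k(n)^\dagger X_k(n)\Bigr).
\label{phi}
\end{equation}
Clearly $\Phi_N=1$. At $n=0$ the argument $A$ of $\omega$ is diagonal, so
$\omega(A)=\prod_{i\le q\le b}A_{ii}^{-\beta/2}$. Every factor is at most $1$,
and the one with the label of $k$ is at most $\theta_k^{-\beta}$. Hence
$\Phi_0\le1$. The Lemma therefore follows by iteration once we show that, on
${\cal E}_{n-1}$,
\begin{equation}
\E_{\xi_n}\bigl[\Phi_n1_{{\cal E}_n}\bigr]\lesssim\ell^{\,b+m}\,\Phi_{n-1}
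\times\begin{cases}\epsilon_k^\beta&\text{if }n=c_k,\\
1&\text{otherwise.}\end{cases} \label{step}
\end{equation}

We bound the maximum in $\Phi_n$ by the sum of its $O(\ell^m)$ terms, and fix
one choice of weights. Write $\xi=\xi_n$. Let $Z$ be the matrix, possibly
empty, with rows $\theta_kX_k(n-1)$ for the $k$ with $c_k>n$ and $a_k\ne n$.
Call its columns $z_1,\dots,z_b$ and put $A=1+Z^\dagger Z$. At time $n$ the
same weighted rows form the matrix
\[
Z'=(z',z_1,\dots,z_{b-1}),\qquad z'=DZ\xi+e,
\]
where $D={\rm diag}(D_{kn})$ and $e$ does not depend on $\xi$. If $n=a_k$,
there is one more row, $X_k(n)=(1,0,\dots,0)$, and we put $t=\theta_k$.
Otherwise put $t=0$. The argument of $\omega$ in eq.~(\ref{phi}) is then
$A'=1+{\rm diag}(t^2,0,\dots,0)+Z'^\dagger Z'$.

Removing the first row and column of $A'_q$ leaves $A_{q-1}$. Reading both as
Gram matrices, with $\det A_0=1$, we find
\[
h_q:=\frac{\det A'_q}{\det A_{q-1}}\ge
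1+t^2+{\rm dist}\bigl(z',{\rm span}(z_1,\dots,z_{q-1})\bigr)^2,
\]
and
\begin{equation}
\omega(A')=\omega(A)\,(\det A)^{\beta/2}\prod_{q=1}^bh_q^{-\beta/2}.
\label{ratio}
\end{equation}
Now set
\[
\tilde A=1+t^2+Z^\dagger D^2Z,\qquad
I=\begin{pmatrix}\sqrt{1+t^2}\;1_b\\ DZ\end{pmatrix}\tilde A^{-1/2},\qquad
\zeta=I^\dagger\begin{pmatrix}\sqrt{1+t^2}\;\xi\\ z'\end{pmatrix}.
\]
Since $I^\dagger I=1$, the map $I^\dagger$ does not increase distances. On
${\cal E}_n$ we thus have $|\zeta|\lesssim\Theta$. Also
$\zeta=\tilde A^{1/2}\xi+{\rm const}$, so
$d\zeta=(\det\tilde A)^{\beta/2}d\xi$. Choose an orthonormal basis of $\F^b$
whose $q$th vector is orthogonal to $I^\dagger\binom0{z_j}$ for all $j<q$. It
does not depend on $\xi$. Using $|\xi|\le M$, we get in this basis
\[
h_q\gtrsim1+(1+t^2)|\xi|^2+
{\rm dist}\bigl(z',{\rm span}(z_1,\dots,z_{q-1})\bigr)^2\ge1+|\zeta_q|^2 .
\]
The integral of $(1+|\zeta_q|^2)^{-\beta/2}$ over $\zeta_q\in\F$ with
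$|\zeta_q|\lesssim\Theta$ is $O(\ell)$. Therefore
\begin{equation}
\E_\xi\Bigl[1_{{\cal E}_n}\prod_qh_q^{-\beta/2}\Bigr]
\lesssim\ell^{\,b}\,(\det\tilde A)^{-\beta/2}. \label{hq}
\end{equation}

If $n=a_k$ or $n=c_k$, write $X=X_k(n-1)$; this row is not part of $Z$. When
$n=c_k$, the event ${\cal E}_n$ also requires
$|X\tilde A^{-1/2}\zeta+{\rm const}|\le\epsilon_k$. Integrating first over the
coordinate $\zeta_q$ with the largest coefficient in this condition, we gain
in eq.~(\ref{hq}) a factor
$\lesssim(1+\epsilon_k^{-2}X\tilde A^{-1}X^\dagger)^{-\beta/2}$. This replaces
$\det\tilde A$ by $\det(\tilde A+\epsilon_k^{-2}X^\dagger X)$. Since
$\tilde A\ge M^{-2}(A+t^2)$, eqs.~(\ref{ratio}) and (\ref{hq}) give in all
cases
\begin{equation}
\E_\xi\bigl[\omega(A')1_{{\cal E}_n}\bigr]
\lesssim\ell^{\,b}\,\omega(A)\Bigl(\frac{\det A}{\det(A+S)}\Bigr)^{\beta/2}
\le\frac{\ell^{\,b}\,\omega(A)}{(1+\Tr A^{-1}S)^{\beta/2}}. \label{one}
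\end{equation}
Here $S=t^2\,1_b$ if $n=a_k$, $S=\epsilon_k^{-2}X^\dagger X$ if $n=c_k$, and
$S=0$ otherwise.

In the last of these three cases, eq.~(\ref{step}) follows at once. In the
other two, $\Phi_{n-1}$ contains the row $X$, and we must choose a weight for
it. Take
\[
\theta=(\Tr A^{-1})^{-1/2}\quad(n=a_k),\qquad
\theta=(\epsilon_k^2+XA^{-1}X^\dagger)^{-1/2}\quad(n=c_k).
\]
For $n=a_k$, the right side of eq.~(\ref{one}), multiplied by the prefactor
$t^\beta$ from eq.~(\ref{phi}), is at most
$\ell^{\,b}\theta^\beta\omega(A)$. For $n=c_k$, the right side of
eq.~(\ref{one}) equals $\ell^{\,b}\epsilon_k^\beta\theta^\beta\omega(A)$.

In both cases $|X|\lesssim1$ and $1\le A\lesssim\Theta^2$ imply
$1\lesssim\theta\lesssim\Theta$ and $\theta^2XA^{-1}X^\dagger\lesssim1$. The
first bound lets us replace $\theta$ by a comparable admissible weight. The
second gives $A+\theta^2X^\dagger X\lesssim A$, and so
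$\omega(A)\lesssim\omega(A+\theta^2X^\dagger X)$. Multiplied by the prefactors
$\theta_j^\beta$ of the rows of $Z$, the quantity
$\theta^\beta\omega(A+\theta^2X^\dagger X)$ is one of the terms in the maximum
that defines $\Phi_{n-1}$. This proves eq.~(\ref{step}), the Lemma, and
Theorem 2.

\medskip
To summarize, eq.~(\ref{main}) is the initial condition which a sharp Gaussian
band supplies to the variance flow of \cite{shukla}, and for $\beta=2$
eq.~(\ref{corr}) gives the correlations along that flow. Theorem 2 shows which
part of the analogy with the transition from Poisson statistics is correct for
isolated close pairs. That transition is the case $b=0$, where Cases II and
III apply with $m=0$, need no Lemma, and give
$P_\sigma\asymp\prod_k[s_k/(s_k+\sigma)]^\beta$. By eq.~(\ref{sat}), and up to
logarithms, a band follows the same law for all but its $b(b+1)/2$ closest
pairs. Those pairs have the Wigner-Dyson exponent already at $Y=0$.

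Several questions remain. Theorem 1 is exact at every size, but the constants
in Theorem 2 depend on $N$, and we have not analysed the measure $\nu$ as
$N\to\infty$. The exponent $K$ is not optimized, although a logarithm does
occur for $b=1$ \cite{ms,grc}. Finally, the cancellation in eq.~(\ref{W})
relies on a sharp band with two ends. We do not know whether periodic bands or
smoothly decaying variances admit a similar description by a gas in a random
field.

\end{document}
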